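# How Far a Single Qubit Reins In Higher-Order Freeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit coupled at rate $\gamma$ to a Haar-random Floquet environment shifts the two-point function from its free value by a stationary amount of order $1/(\gamma D^2)$, where $D$ is the total dimension. Altland *et al.* found this for observables traceless over the environment and expected the higher correlators $\overline{\langle (AB_t)^k\rangle}$ to behave alike. We determine these correlators to order $D^{-2}$ for every fixed $k\ge2$, all bounded traceless observables, and every coupling that contracts the Bloch ball by $e^{-\gamma}$ per step. Our results hold at times between order $\gamma^{-1}\ln D$ and a small power of $D$. For their model and observables, the shift at order $D^{-2}$ vanishes for every $k\ge2$. For general observables it is $O(1/(\gamma D)^2)$, and at weak coupling the qubit polarization attains this bound for every $k\ge2$. Its out-of-time-order correlator is then about $8/(9\gamma^2)$ times the free value.

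---

When the eigenbasis of a Floquet operator is uniformly distributed, averaged correlation functions separate into static data of the observables and spectral data of the dynamics [2,3]. Altland, Divi, Micklitz and Rezaei [1] tested this separation on one qubit coupled to a Haar-random environment. They found an offset in the two-point function that outlives the relaxation of the qubit, and anticipated a similar effect at all higher orders.

Two questions decide how far their result can be pushed. Does the offset extend to $k>1$? And can the relative violation be made large and lasting? Their free two-point function grows as $t/D^2$, so the relative size of the offset falls as $1/(\gamma t)$.

Earlier work leaves both questions open. The $D\to\infty$ limit of higher correlators is known for an environment redrawn at every step [4] and for a solvable Floquet circuit [5], where it decays exponentially. Late-time two-point functions have been studied through the partial form factor [6,7], and multi-trace corrections within the eigenstate thermalization ansatz [8]. What is needed here is the first correction in $D^{-2}$, at arbitrary $k$, when the same Haar unitary acts in every period.

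In this Letter we compute that correction with controlled errors. For the observables of Ref. [1] it equals its free value at every $k\ge2$. For the qubit's own polarization it differs by order $\gamma^{-2}$, and no observable does better. The proofs use unitary loop equations [9] and a time-shifted version of the spoke diagrams of second-order freeness [10].

*Model:—* On $\mathbb C^{D_0}\otimes\mathbb C^2$, with $D=2D_0$, let

$$U=Vu,\qquad u=U_0\otimes 1,$$

where $U_0$ is Haar distributed and the unitary coupling $V$ is independent of it. We write $\langle X\rangle=\operatorname{tr}X/D$ and $X(t)=U^tXU^{-t}$. With $\sigma_0=1$ and the Pauli matrices $\sigma_i$ of the qubit, the normalized trace over the environment is $\mathcal E(X)=\sum_{\mu=0}^3\langle\sigma_\mu X\rangle\sigma_\mu$.

The coupling defines a qubit channel $\Phi(\alpha)=\mathcal E(V\alpha V^\dagger)$, with Bloch matrix $T_{ij}=\langle\sigma_i\Phi(\sigma_j)\rangle$. We assume

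$$\|T\|\le e^{-\gamma},\qquad 0<\gamma\le1. \tag{1}$$

The *Gaussian coupling* of Ref. [1] is $V=e^{-i(W\sigma^++W^\dagger\sigma^-)}$, where $W$ has independent complex Gaussian entries of variance $g^2/2D_0$. At fixed $g>0$, its Bloch matrix concentrates at $\operatorname{diag}(\lambda_\perp,\lambda_\perp,\lambda)$, with

$$\lambda_\perp=\frac{2J_1(\sqrt2g)^2}{g^2},\qquad \lambda=\frac{J_1(2\sqrt2g)}{\sqrt2g} \tag{2}$$

and $J_1$ the Bessel function (see the Supplemental Material). Thus (1) holds outside an exponentially unlikely event. At weak coupling one may take $\gamma\sim g^2/2$, and then $1-\lambda_\perp\sim\gamma$ and $1-\lambda\sim2\gamma$.

Let $A,B$ be deterministic traceless Hermitian operators of norm at most one, and define

$$C_k(t)=\overline{\langle (AB(t))^k\rangle},\qquad \Delta_k(t)=C_k(t)-C_k^{\rm free}(t).$$

The free value $C_k^{\rm free}$ is obtained by conjugating $U$ with an independent Haar unitary on $\mathbb C^D$. This keeps the spectrum and makes the eigenbasis uniform. For $k=1$ it gives the form factor identity tested in Ref. [1]. For $k\ge2$ it includes the $D^{-2}$ terms that are present even when $U$ itself is Haar distributed.

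We fix $k\ge2$ and work in the window

$$M\gamma^{-1}\ln D\le t\le D^{1/M}, \tag{3}$$

where $M$ is a sufficiently large constant depending on $k$. Implied constants depend only on $k$.

*Correlation function:—* Let $\tau$ be the planar trace, obtained by replacing $U_0$ with a Haar unitary that is free from the $D_0\times D_0$ matrices. For $X,Y\in\{A,B\}$ and integers $r,s$, put

$$
\begin{aligned}
c_X(r)&=\tau\big(XX(r)\big), \qquad \chi=c_Ac_B,\\
f_X(r,s)&=\tau\big(XX(r)X(s)\big),\\
q_X(r,s)&=\tau\big(XX(r)X(r+s)X(s)\big)-c_X(r)^2 .
\end{aligned}
$$

For $r\ge0$ define

$$\Gamma_0^{XY}(r)=\Gamma_0^{YX}(-r)=\sum_{s=0}^{r-1}\sum_{\mu=0}^3\tau\big(\sigma_\mu X\sigma_\mu(r)Y(s)\big). \tag{4}$$

We treat $A$ and $B$ as distinct labels even when the operators coincide. Let $X_1=X,X_2,\dots$ alternate between the two labels. For $m\ge1$ define

$$
\begin{aligned}
\Gamma_m^{XY}(r)=\sum_{s\in\mathbb Z}\Big[\,&\delta_{XY}\,q_X(r,s)\prod_{i=2}^{2m}c_{X_i}(s)\\
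&+\sum_{\substack{2\le j\le2m\\X_j=Y}}f_X(r,s)f_Y(s,s-r)\prod_{1<i<j}c_{X_i}(s-r)\prod_{j<i\le2m}c_{X_i}(s)\Big].
\end{aligned}\tag{5}
$$

Finally, write $[F]=\sum_{r\in\mathbb Z}F(r)$ and set

$$\Sigma_{2n+1}=\sum_{m=0}^{n}(2n+1-2m)\,[\chi^{n-m}\Gamma_m^{AB}], \tag{6}$$

$$\Sigma_{2n}=\sum_{m=0}^{n-1}\Big\{(n-m)\big[\chi^{n-1-m}(c_B\Gamma_m^{AA}+c_A\Gamma_m^{BB})\big]-[c_A\chi^m]\,[c_B\chi^{n-1-m}]\Big\}. \tag{7}$$

Let $\Sigma_k^0$ be the part of $\Sigma_k$ in which all time arguments are zero. It depends only on the moments of $A$ and $B$. For example, $\Sigma_2^0=-\langle A^2\rangle\langle B^2\rangle$ and $\Sigma_3^0=\langle A^3\rangle\langle B^3\rangle$.

**Theorem 1.** *For every fixed coupling satisfying (1), every $k\ge2$ and every $t$ in the window (3),*

$$D^2C_k(t)=\Sigma_k+O(D^{-1/2}), \tag{8}$$

$$D^2C_k^{\rm free}(t)=\Sigma_k^0+O(D^{-1/4}). \tag{9}$$

*Moreover, $\Delta_k(t)=O(\gamma^{-2}D^{-2})$.*

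*Proof.* Equation (8) is derived in the Supplemental Material. Lemma 1 there gives

$$c_X(r)=O(e^{-\gamma|r|/2}),\qquad f_X(r,s)=O(e^{-\gamma\max(|r|,|s|)/4}).$$

Expanding the summands of (4) in free cumulants shows that they are $O(e^{-\gamma s/4}+e^{-\gamma(r-s)/4})$. Hence $\Gamma_0=O(\gamma^{-1})$. In (6) and (7), $\Gamma_0$ is multiplied by $k-1\ge1$ decaying factors. Every other term is a double sum whose summand decays in both variables. Therefore $\Sigma_k=O(\gamma^{-2})$.

Next let

$$\eta=\max_{X=A,B}\big(\|\mathcal E(X)\|+\|\mathcal E(V^\dagger XV)\|\big).$$

By Lemma 1(c), $c_X$ and $f_X$ are $O(\eta)$ unless all their times coincide. Every term of $\Sigma_k-\Sigma_k^0$ contains such a factor. Taking the geometric mean of this bound and the exponential one gives

$$\Sigma_k-\Sigma_k^0=O(\sqrt\eta\,\gamma^{-2}). \tag{10}$$

To obtain $C_k^{\rm free}$ we may conjugate $A$ and $B$, instead of $U$, by a common Haar unitary. The Pauli components of $\mathcal E(X)$ and $\mathcal E(V^\dagger XV)$ then have mean zero and, by concentration of Haar measure, standard deviation $O(D^{-1})$. Averaging (8) and (10), and using $\gamma^{-1}\le D^{1/M}$, gives (9). ∎

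*Environment observables:—* Reference [1] uses observables with vanishing partial trace over the environment. For these, the stationary $D^{-2}$ offset has no counterpart at any higher order.

**Theorem 2.** *Suppose $\mathcal E(A)=\mathcal E(B)=0$. Let the law of $V$ be invariant under conjugation by unitaries of the environment, and let (1) fail with probability at most $D^{-3}$. Then, for every $k\ge2$ and every $t$ in the window (3),*

$$\Delta_k(t)=O(D^{-9/4}).$$

*This applies to the Gaussian coupling at any fixed $g>0$, for large $D$.*

*Proof.* Conjugate $V$ by an independent Haar unitary $v$ of the environment. This changes neither its law nor $T$. The components of $\mathcal E(V^\dagger XV)$ become $\langle V\sigma_\mu V^\dagger v^\dagger Xv\rangle$. Their mean over $v$ vanishes because $\mathcal E(X)=0$, and their standard deviation is $O(D^{-1})$. Now average (8)–(10). The event on which (1) fails contributes $O(D^{-3})$. ∎

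The formulas also show why $k=1$ is special. Formally setting $k=1$ in (6) leaves an undamped sum of $\Gamma_0^{AB}(r)$. Cut off after $t$ terms, it produces the ramp and the offset of Ref. [1]. For $k\ge2$ the same function is weighted by autocorrelations of the observables. If these vanish after one step, only $\Gamma_0(0)=0$ remains.

*Qubit polarization:—* The polarization of the qubit remembers its past for a time $\gamma^{-1}$. It supplies the matching lower bound.

**Theorem 3.** *Let $A=B=\sigma_3$, and let $T=\operatorname{diag}(\lambda_\perp,\lambda_\perp,\lambda)$ satisfy (1). Put $x=\lambda^{k-1}\lambda_\perp$. For $k\ge2$ and $t$ in the window (3),*

$$D^2\Delta_k(t)=-\frac{4kx}{(1-x)^2}+\mathbf 1_{k\ {\rm odd}}\,\frac{2k(1+\lambda)\lambda^{k-1}}{(1-\lambda^{k-1})(1-\lambda^k)}+O(D^{-1/4}). \tag{11}$$

*The free coefficient $\Sigma_k^0$ is $-k/2$ for even $k$ and $0$ for odd $k$. For the Gaussian coupling at fixed $g>0$, (11) holds with the values (2) and an error $o(1)$ as $D\to\infty$.*

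*Proof.* In each trace defining $c,f,q$ and $\Gamma_0$, the times, read cyclically from the earliest, first rise and then fall. Repeated use of Lemma 1(a) therefore evaluates them in terms of $\Phi$. For example, for $0\le r\le s$,

$$\tau\big(\sigma_3\sigma_3(r)\sigma_3(r+s)\sigma_3(s)\big)=\big\langle\sigma_3\Phi^r\big(\sigma_3\Phi^{s-r}(\Phi^r(\sigma_3)\sigma_3)\big)\big\rangle=\lambda^{2r}.$$

In this way we find

$$c(r)=\lambda^{|r|},\qquad f=0,\qquad q(r,s)=\lambda^{2\min(|r|,|s|)}-\lambda^{2|r|}.$$

The summand of (4) is $\langle\sigma_\mu\sigma_3\Phi^s(\Phi^{r-s}(\sigma_\mu)\sigma_3)\rangle$. It equals $\lambda^s$ for $\mu=0$, $\lambda^{r-s}$ for $\mu=3$, and $-\lambda_\perp^r$ for $\mu=1,2$. Thus

$$\Gamma_0(r)=\sum_s\theta(r,s)\lambda^{|s|}-2|r|\lambda_\perp^{|r|}, \tag{12}$$

where $\theta=1$ for $|s|<|r|$, $\theta=\tfrac12$ for $|s|=|r|\ne0$, and $\theta=0$ otherwise. This is the discrete-time form of the function $2D^2F_{123}$ of Ref. [1].

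For either parity of $k$, the last term of (12) contributes $-2k\sum_r|r|x^{|r|}=-4kx/(1-x)^2$ to $\Sigma_k$.

For odd $k$, only $m=0$ survives in (6). The first term of (12) contributes

$$k\,\frac{1+\lambda}{1-\lambda}\sum_r\lambda^{(k-1)|r|}(1-\lambda^{|r|}),$$

which is the second term of (11).

For $k=2n$, put $e_m=\lambda^{(k-1-2m)|r|+(2m+1)|s|}$ and $e=\sum_{m=0}^{n-1}e_m$. The terms of (7) not yet counted are the sum over $r,s$ of

$$k\theta e_0+\mathbf 1_{|s|<|r|}\sum_{m=1}^{n-1}(k-2m)(e_m-e_{m-1})-e=(2\theta-1)\,e .$$

The function $e$ is symmetric under $r\leftrightarrow s$, whereas $2\theta-1$ is antisymmetric away from the origin. Only the origin survives, and it gives $-k/2=\Sigma_k^0$. Theorem 1 now yields (11).

For a general Bloch matrix, the same traces are polynomials in $T$, and the series converge uniformly under (1). Hence $\Sigma_k$ is continuous in $T$, which proves the Gaussian statement. ∎

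In the model of Ref. [1], taking $D\to\infty$ within the window and then $\gamma\to0$ gives

$$D^2\Delta_k\sim\frac1{\gamma^2}\times\begin{cases}-\dfrac{4k}{(2k-1)^2},&k\text{ even},\\[2ex]\dfrac1{(k-1)(2k-1)^2},&k\text{ odd}.\end{cases} \tag{13}$$

The power $\gamma^{-2}$ in Theorem 1 is therefore optimal for every $k\ge2$. For even $k$, the ratio $C_k/C_k^{\rm free}$ tends to $1+8x/(1-x)^2$, independently of time. At $k=2$ and weak coupling this is about $8/(9\gamma^2)$.

Among the channels of Theorem 3 with $\lambda=1-2\gamma$, complete positivity requires $|\lambda_\perp|\le1-\gamma$. Since $x/(1-x)^2$ is increasing, (13) is asymptotically the *smallest* possible shift at odd order and the *largest* in magnitude at even order. No weak coupling in this class avoids a shift of order $\gamma^{-2}$ at odd $k\ge3$.

Explicit examples are the controlled gates $V=\sum_\mu\Pi_\mu\otimes\sigma_\mu$, where the orthogonal projectors $\Pi_\mu$ have relative ranks $p_0,\gamma/2,\gamma/2,p_3$. They have $\lambda=1-2\gamma$ and $\lambda_\perp=p_0-p_3$. With $p_3=0$ and $\gamma\approx D^{-1/(2M)}$, the relative violation at even order grows as a power of $D$. With $p_3=p_0$, every even-order shift vanishes at order $D^{-2}$, although the polarization relaxes just as slowly.

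*Summary and Discussion:—* In the window (3), the reach of a single qubit at higher order is sharply delimited. It shifts $C_k$ by at most order $1/(\gamma D)^2$, its own polarization attains this bound, and the observables of Ref. [1] see no shift at order $D^{-2}$. For the channels of Theorem 3, the even-order shift comes entirely from transverse coherence of the qubit.

Three matters lie outside these results: the transient at $t\sim\gamma^{-1}$, times beyond a small power of $D$ (including the Heisenberg time), and the first nonvanishing order in Theorem 2.

---

# Supplemental Material

## I. The planar trace

A *word* is a product $\mathsf W=d_0u^{\epsilon_1}d_1\cdots u^{\epsilon_L}d_L$, with $\epsilon_i=\pm1$ and $D\times D$ matrices $d_i$. It has length $L$, degree $\sum_i\epsilon_i$ and weight $\prod_i\|d_i\|$. A *turn* is a factor $d_i$ with $\epsilon_i=-\epsilon_{i+1}$. The word is *reduced* if $L\ge1$ and $\mathcal E(d_i)=0$ at every turn.

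The planar trace is the free product trace on $(M_{D_0}*L^\infty(S^1))\otimes M_2$ [11]. It equals $\langle\cdot\rangle$ on matrices, and it vanishes on reduced words and on words of nonzero degree. We extend $\mathcal E$ by $\mathcal E(F)=\sum_\mu\tau(\sigma_\mu F)\sigma_\mu$. The following lemma is a Floquet form of the Markov property found in Refs. [4,5].

**Lemma 1.**

*(a) If $F$ is a polynomial in matrices evolved to times $\ge0$, then $\mathcal E(UFU^{-1})=\Phi(\mathcal EF)$.*

*(b) Take boundedly many polynomials of bounded norm in time-evolved matrices. If they split into an early and a late group separated by a time gap $b\ge1$, their joint free cumulant is $O(e^{-\gamma b/2})$.*

*(c) Unless all their times coincide, $c_X$ and $f_X$ are $O(\eta)$.*

*Proof.* Since reduced words have zero trace, the algebras $\mathcal A_j=u^jM_Du^{-j}$ are free over the qubit. That is, alternating products of $\mathcal E$-centered elements are $\mathcal E$-centered. The same then holds for $\mathcal F$, generated by the $\mathcal A_j$ with $j\ge0$, and $\mathcal P$, generated by those with $j<0$.

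We have $U\mathcal FU^{-1}\subset\mathcal F$ and $U^{-1}\mathcal PU\subset\mathcal P$. Matrices at times $\ge0$ lie in $\mathcal F$, and those at times $\le-1$ lie in $\mathcal P$. For $F\in\mathcal F$, the element $uFu^{-1}$ is free from $V$ over the qubit, which gives (a). Likewise $\mathcal E(U^{-1}GU)=\Phi^*(\mathcal EG)$ for $G\in\mathcal P$.

For (b), put the origin of time in the middle of the gap. By these two identities and (1), every bounded $\tau$-centered polynomial in either group has $\|\mathcal E(\cdot)\|=O(e^{-\gamma b/2})$. Alternating products of such polynomials therefore have trace $O(e^{-\gamma b/2})$. The usual centering recursion shows that all mixed moments are within this error of those of two free families. Mixed cumulants of free families vanish, so (b) follows.

For (c), among two or three times that are not all equal, either the latest or the earliest occurs only once. Shift it to $0$ in the first case and to $-1$ in the second. Then use $\tau(GF)=\langle\mathcal EG\,\mathcal EF\rangle$ and $\mathcal E(X(-1))=\mathcal E(V^\dagger XV)$. ∎

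## II. Loop equation

### A. Single traces

A *cut* is a factorization $\mathsf W=\mathsf W'\mathsf W''$ immediately after a $u$, with sign $\epsilon=+1$, or immediately before a $u^{-1}$, with sign $\epsilon=-1$. If $\mathsf W$ ends in $u$ and $\mathsf Z$ is any word, then

$$
\begin{aligned}
\overline{\operatorname{tr}\mathsf W\operatorname{tr}\mathsf Z}={}&-\frac1D\sideset{}{'}\sum_{\text{cuts of }\mathsf W}\epsilon\sum_{\mu=0}^3\overline{\operatorname{tr}(\sigma_\mu\mathsf W')\operatorname{tr}(\sigma_\mu\mathsf W'')\operatorname{tr}\mathsf Z}\\
&-\sum_{\text{cuts of }\mathsf Z}\epsilon\sum_{\mu=0}^3\overline{\langle\sigma_\mu\mathsf W\sigma_\mu\mathsf Z''\mathsf Z'\rangle},
\end{aligned}\tag{S1}
$$

where the prime omits the cut at the end of $\mathsf W$. We call the two sums the *splitting* and *joining* terms.

To obtain (S1), let $E_{ab}$ be the matrix units of the environment. Apply the derivation $u\mapsto uE_{ab}$ to $\operatorname{tr}(\mathsf WE_{ba})\operatorname{tr}\mathsf Z$. The result has mean zero by Haar invariance. Sum over $a,b$, using that $\sum E_{ab}\otimes E_{ba}$ is the full swap times $\frac12\sum_\mu\sigma_\mu\otimes\sigma_\mu$. The omitted cut gives the left side.

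A real function on $U(D_0)$ that is $\Lambda$-Lipschitz in Hilbert–Schmidt norm deviates from its mean by more than $y$ with probability at most $2e^{-aD_0y^2/\Lambda^2}$, for a universal $a>0$ [12]. The trace of a word of weight at most one is $2L\sqrt{D_0}$-Lipschitz. Hence

$$\|\operatorname{tr}\mathsf W-\overline{\operatorname{tr}\mathsf W}\|_{L^3}=O(L). \tag{S2}$$

**Lemma 2.** *In the window (3), a word of length $O(t)$, weight $O(1)$ and with $O(1)$ turns satisfies $\|\operatorname{tr}\mathsf W-D\tau(\mathsf W)\|_{L^3}\le t^{O(1)}$.*

*Proof.* Let $\beta_L$ be the supremum of $|\overline{\operatorname{tr}\mathsf W}|$ over reduced words of weight at most one and length at most $L$, with $\beta_0=0$.

Under the trace, the factor $d=d_Ld_0$ may be a new turn. If so, split it as $(d-\mathcal Ed)+\mathcal Ed$. The second part commutes with $u$ and cancels a pair $u^{\pm1},u^{\mp1}$. Iterating gives at most $L$ cyclically reduced words of weight at most two. A possible remainder of length zero has vanishing trace.

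A cyclically reduced word with no factor $u$ has mean zero by phase invariance. Otherwise rotate it to end in $u$ and apply (S1) with $\mathsf Z=1$. Each cut gives either two shorter reduced words or a factor $\operatorname{tr}(\sigma_\mu d)=0$. With (S2),

$$\beta_L\le8L^2\big(\beta_{L-1}+O(L)\big)^2/D .$$

By induction, $\beta_L\le1$ for $L$ below a constant times $D^{1/4}$.

For a general word with $n$ turns, split an untreated turn in the same way and repeat. One branch lowers the number of untreated turns. The other lowers the length without increasing that number. We end with at most $(L+1)^n$ terms of weight $O(2^n)$, each a reduced word or a matrix. The same expansion holds under $\tau$, and the matrices account exactly for $D\tau(\mathsf W)$. Together with (S2), this proves the lemma. ∎

From now on, $\simeq$ means equality up to $t^{O(1)}/D$. The exponent does not depend on $M$.

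### B. Pairs of traces

Set $\ell=\lceil6\gamma^{-1}\ln D\rceil$ and $n_0=2k+4$. For a width $0\le w\le t$, put $\rho=n_0(\ell+4w)$.

A *letter* is one of $A,B,\sigma_1,\sigma_2,\sigma_3$. A *cluster* at time $h$ is a bounded polynomial in letters at times within $2w$ of $h$. By Lemma 1(b), a free cumulant of at most $n_0$ clusters is $O(D^{-3})$ if their times spread over more than $\rho$. We call quantities of this size negligible.

Consider a product of at most $n_0$ $\tau$-centered clusters. A *contact* is a gap between cyclic neighbors whose times differ by at most $\rho$. Expand the trace over non-crossing partitions. A partition contributes only if it has no singleton and each block spreads over at most $\rho$. A non-crossing partition with several blocks has two blocks that are cyclic intervals. This gives the following rule.

> **Contact rule.** The trace is negligible unless there are two contacts. If some gap is not a contact, there must be two contacts that share no cluster.

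A *bead* is a letter, or a centered pair of letters $XX'(r)-\tau(XX'(r))$ with $|r|\le w$. A *necklace* is a cyclic product

$$\mathsf N=Y_1U^{n_1}\cdots Y_jU^{n_j},\qquad j\ge1,$$

of beads $Y_i$, with *slopes* $n_i$ satisfying $20n_0\rho\le|n_i|\le2t$. Positive slopes are rising and negative ones falling.

**Lemma 3.**

*(a) Let $\mathsf N,\mathsf N'$ be necklaces of opposite degrees with at most $2k+2$ beads in total. If their numbers of beads differ, then $\overline{\operatorname{tr}\mathsf N\operatorname{tr}\mathsf N'}\simeq0$. If both have $j$ beads, then*

$$\overline{\operatorname{tr}\mathsf N\operatorname{tr}\mathsf N'}\simeq\sum_{\rm rotations}\ \sum_{s_1\in\mathbb Z}\ \prod_{i=1}^j\tau\big(Y_iY_i'(s_i)\big),\qquad s_{i+1}=s_i+n_i'-n_i. \tag{S3}$$

*The first sum runs over the $j$ ways of writing $\mathsf N'$ cyclically as $U^{-n_j'}Y_j'\cdots U^{-n_1'}Y_1'$.*

*(b) Suppose $\mathsf N$ has a rising slope and between $2$ and $2k+1$ beads. If $X$ is a letter or the identity and $0<|r|\le t$, then $\overline{\operatorname{tr}\mathsf N\operatorname{tr}(XU^r)}\simeq0$.*

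*(c) For $X,Y\in\{A,B\}$ and $|r|\le t$, we have $\overline{\operatorname{tr}(XU^r)\operatorname{tr}(YU^{-r})}\simeq\Gamma_0^{XY}(r)$.*

*Proof.* (a) The statement is symmetric in the two necklaces, and one of them has a rising slope. So assume $n_j>0$ and open $\mathsf N$ as

$$\mathsf W=U^{p'}Y_1U^{n_1}\cdots Y_jU^p,\qquad p+p'=n_j .$$

Choose $p,p'>0$ so that both differ by more than $2\rho$ from zero and from every $|n_i'|$. This excludes at most $2n_0(4\rho+1)<n_j$ positions. Apply (S1) with $\mathsf Z=\mathsf N'$.

*Splitting terms.* The piece $\sigma_\mu\mathsf W'$ either has nonzero degree or is, cyclically, $QY_1(h_1)\cdots Y_i(h_i)$ with $i\ge1$. Here $Q$ is a cluster at the opening point, consisting of $\sigma_\mu$ and any fragment of a cut bead. Split $Q$ into its centered and scalar parts. Each resulting product has at most one contact, so its planar trace is negligible. The same holds for $\sigma_\mu\mathsf W''$ and for $\mathsf N'$. By Lemma 2 and Hölder's inequality, the splitting terms are $\simeq0$.

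*Joining terms.* By Lemma 2 we may evaluate these with $\tau$.

Suppose first that the cut lies inside a bead of $\mathsf N'$. There is then a cluster at each end of $\mathsf W$. Split both into centered and scalar parts. By the choice of $p,p'$, none of the resulting products has a contact. The one exception occurs when only the beads of $\mathsf N$ remain, and then there is at most one contact. These cuts are negligible.

Now let the cut lie on a slope. If $\mu\ne0$, the only possible contacts are between the two copies of $\sigma_\mu$ and their neighbors in $\mathsf N'$. These two distances add up to the length of the slope, so at most one is a contact. These terms are negligible too.

For $\mu=0$, the product consists of the beads of $\mathsf N$ followed by those of $\mathsf N'$. No contributing block contains two beads of the same necklace. Indeed, two such beads that are consecutive in their block would either be neighbors or enclose an interval block, and both possibilities are negligible. Only the nested pairing between the necklaces remains, and it requires equal numbers of beads.

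Write $\mathsf Z''\mathsf Z'=U^{-v}Y_j'\cdots Y_1'U^{-v'}$, with $v+v'=n_j'$. The nested pairing gives the product in (S3), with $s_1=v'-p'$ and $s_j=p-v$. It is negligible unless $|s_1|,|s_j|\le\rho$. In that case $v,v'>0$, so the cut has sign $\epsilon=-1$. Conversely, each such value of $s_1$ comes from exactly one cut. The remaining values form exponentially small tails. This proves (S3).

(b) Open $\mathsf N$ in the middle of a rising slope and take $\mathsf Z=XU^r$. The splitting terms are $\simeq0$ as before. In a joining term, the gap between $Y_1$ and $Y_2$ is not a contact. If $X$ is a letter, every contact involves it. If $X=1$, there is at most one contact. The contact rule applies in both cases.

(c) Both sides vanish at $r=0$. For $r>0$, apply (S1) to $\mathsf W=XU^r$ and $\mathsf Z=YU^{-r}$. All words in the splitting terms have nonzero degree, so these terms are $\simeq0$. The joining terms give (4). Negative $r$ follows by symmetry. ∎

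By (S3), two necklaces contribute only if they *mirror* each other. This means that the slopes of one, reversed in order and sign, agree cyclically with those of the other to within $2\rho$.

### C. Derivation of Eq. (8)

Let $h=\lfloor t/2\rfloor$ and $h'=t-h$. Open the correlator in the middle of a slope:

$$\mathsf W=U^{h'}BU^{-t}A\,(U^tBU^{-t}A)^{k-1}U^h .$$

Equation (S1) with $\mathsf Z=1$ gives the exact identity

$$D^2C_k(t)=-\sideset{}{'}\sum_{\rm cuts}\epsilon\sum_{\mu=0}^3\overline{\operatorname{tr}(\sigma_\mu\mathsf W')\operatorname{tr}(\sigma_\mu\mathsf W'')}. \tag{S4}$$

Put $w_1=20n_0^2\ell$. If all slopes have length at least $w_1$, we use Lemma 3 with $w=0$. If two letters are joined by a shorter slope, we *fuse* them:

$$XU^rX'=\big\{XX'(r)-\tau(XX'(r))\big\}U^r+\tau(XX'(r))\,U^r . \tag{S5}$$

We then use Lemma 3 with $w=w_1$. For large $M$, even this width gives $20n_0\rho\le t/4$. The scalar term of (S5) merges the two adjacent slopes. There are four kinds of terms in (S4).

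*1. Cuts on the two half slopes.* One factor is $\operatorname{tr}(\sigma_\mu U^r)$ with $r\ge1$. After at most one fusion, the other is a combination of necklaces, each with a rising slope and at least $2k-1\ge3$ beads. By Lemma 3(b), these terms are $\simeq0$.

*2. Cuts on a full slope, with $\mu\ne0$.* Let the cut lie at distance $s$ from the start of its slope. The two factors have slopes

$$(h',\ldots,\pm s)\qquad\text{and}\qquad(\pm(t-s),\ldots,h),$$

where the dots stand for full slopes of alternating sign. Assume $s\le t/2$. The other case is identical with both lists read backwards.

The second factor is a necklace. Its mirror image contains the slope $-h$ followed by a rising slope. That rising slope is full unless $\mathsf W''=U^{s-t}AU^h$. The first factor can supply a falling slope of length close to $t/2$ in only two ways.

- The cut lies on a falling slope and $s$ is close to $t/2$. The next slope is then $h'$, which is not full. In the exceptional case $\mathsf W''=U^{s-t}AU^h$, the two necklaces have $2k\ge4$ and $2$ beads.
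- The cut lies on a rising slope, $s<w_1$, and we take the scalar term of (S5). The new slope $-t+s+h'$ is then followed by a falling slope.

Neither case gives a mirror pair. If fusion leaves the first factor without beads, Lemma 3(b) applies. All these terms are therefore $\simeq0$.

*3. Cuts on a full rising slope, with $\mu=0$.* These give

$$-\sum_{l=1}^{k-1}\ \sum_{-h<r\le h'}\overline{\operatorname{tr}\{U^r(B(t)A)^l\}\operatorname{tr}\{U^{-r}(B(t)A)^{k-l}\}}.$$

Both factors are necklaces, so only $k=2n$ and $l=n$ contribute. The signs of the slopes force $A$ to pair with $A$ and $B$ with $B$, which leaves $n$ rotations.

The two modified slopes divide the $2n$ pairs into two arcs, with shifts $s$ and $s-r$ in (S3). The products over these arcs are $(c_A\chi^m)(s)$ and $(c_B\chi^{n-1-m})(s-r)$, where $m=0,\dots,n-1$ labels the rotation. Summing over $r$ and $s$ gives the last term of (7).

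*4. Cuts on a falling slope, with $\mu=0$.* Define

$$O_l^A(r)=\operatorname{tr}\{U^r(AB(t))^lA\},\qquad O_l^B(r)=\operatorname{tr}\{U^r(B(t)A)^lB(t)\}.$$

These cuts give

$$\sum_{l+l'=k-1}\ \sum_{-h<r\le h'}\overline{O_l^B(r)\,O_{l'}^A(-r)}. \tag{S6}$$

For $|r|\ge w_1$, both factors are necklaces, so a contribution requires $l=l'$. Since $k\ge2$, this means $l\ge1$. The slope $r$ is then followed by $-t$ in the first necklace, but by $+t$ in the mirror image of the second. These terms are $\simeq0$.

For $|r|<w_1$, fuse the two letters adjacent to $U^r$. This gives

$$O_l^A=\hat O_l^A+c_AO_{l-1}^B,\qquad O_l^B=\hat O_l^B+c_BO_{l-1}^A, \tag{S7}$$

where $\hat O_l^X$ is, for $l\ge1$, the trace of a necklace with $2l$ beads, the first being $XX(r)-c_X(r)$. Set $\hat O_0^X(r)=\operatorname{tr}(XU^r)$. Lemma 3 yields

$$\overline{\hat O_m^X(r)\,\hat O_{m'}^Y(-r)}\simeq\delta_{mm'}\,\Gamma_m^{XY}(r).$$

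For $m=m'\ge1$, this is seen as follows. The rotations in (S3) again pair equal labels. If the two fused beads pair with each other, all other pairs have shift $s_1-r$. Calling this shift $s$ gives the first line of (5). If the fused bead of the second necklace is at position $j\ge2$, the shift is $s_1-r$ for $1<i<j$ and $s_1$ elsewhere. This gives the second line.

Now iterate (S7) in (S6). To reach level $m$, the two factors are lowered $i$ and $i'$ times, with $i+i'=k-1-2m$. There are $k-2m$ choices.

- For $k=2n+1$, the numbers $i,i'$ have equal parity, so the final labels differ. After replacing $r$ by $-r$ where necessary, each choice gives $\chi^{n-m}\Gamma_m^{AB}$. This is (6).
- For $k=2n$, the final labels agree. There are $n-m$ choices giving $c_A\chi^{n-1-m}\Gamma_m^{BB}$ and $n-m$ giving $c_B\chi^{n-1-m}\Gamma_m^{AA}$. This is the first term of (7).

The exponential decay of $c_X$ and $f_X$ lets us extend all sums over $r$ to $\mathbb Z$. There are $O(t)$ cuts, so the total error is $t^{O(1)}/D$. For large $M$ this is $O(D^{-1/2})$, which proves (8). ∎

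## III. The Gaussian coupling

Let $H=W\sigma^++W^\dagger\sigma^-$, with $\sigma^+=|0\rangle\langle1|$. Its spectral distribution converges to the semicircle law of radius $\sqrt2g$. Hence

$$\langle\cos yH\rangle\to\frac{2J_1(\sqrt2gy)}{\sqrt2gy}.$$

Invariance under $W\to e^{i\phi}W$ makes $\overline T$ commute with rotations about the third axis. Since $\sigma_3$ anticommutes with $H$, we have $T_{33}=\langle\cos2H\rangle$. The coefficient of $\sigma^+$ in $\Phi(\sigma^+)$ is

$$D_0^{-1}\operatorname{tr}\big(\cos\sqrt{WW^\dagger}\,\cos\sqrt{W^\dagger W}\big).$$

By bi-unitary invariance of $W$, its mean is $\overline{\langle\cos H\rangle^2}$. These limits give (2), and both have modulus below one for $g>0$.

Each entry of $T$ is $O(D_0^{-1/2})$-Lipschitz in $W$ for the Hilbert–Schmidt norm. Gaussian concentration therefore makes any fixed deviation from $\overline T$ exponentially unlikely in $D_0^2$.
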